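# HOW FINE MUST A BETTING FRAME BE? ASSESSING BELIEF FUNCTIONS BY BETS ON REFINEMENTS.

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the transferable belief model, a belief function is assessed through the pignistic probabilities it induces on several betting frames. We determine how large these frames must be when they are refinements of an initial frame of $n$ atoms and the pignistic probabilities are known exactly. Frames of up to $2n-1$ atoms identify every belief function, and smaller ones do not. For a proposition with $\alpha$ atoms whose complement has $\beta$ atoms, the number of extra atoms needed in the worst case to confine its degree of belief to an interval of length 1/2 is of order $\min\{\alpha^{1/2},(\alpha\beta)^{1/3}\}$. Below a constant fraction of this number, we construct two agents who accept the same bets although one almost fully believes the proposition and the other gives it almost no support. Matching upper and lower bounds, up to absolute constants, are proved for every finer accuracy.

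**Keywords:** Belief Function, Pignistic Probability, Betting Frame, Weighted Shapley Value, Rational Approximation.

## 1. Introduction.

1) In the transferable belief model (TBM) of Smets and Kennes (1994), Your beliefs are quantified by a belief function, but an observer sees only Your bets. These depend on the betting frame, and section 3.4 of that paper uses the dependence as a measuring device: split some atoms by means of propositions You know nothing about, record the new pignistic probabilities, and solve for the masses. The authors assert that enough frames are available to make the solution unique. In their example the initial frame has two atoms and one extra atom suffices.

We ask how far this economy extends. Suppose the observer knows Your exact pignistic probabilities on *every* refinement that adds at most $r$ atoms to a frame of $n$ atoms. What does the observer know about Your beliefs?

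We consider only refinements, the frames on which every initial proposition can still be bet on. The TBM also allows atoms to be merged, and our lower bounds do not apply to an observer who can make You merge them (see §5).

2) **The results** are the following.

- The bets with $r$ extra atoms carry exactly the information contained in the law of $r+1$ draws from a Pólya urn filled with a focal set.
- It takes $n-1$ extra atoms to identify all belief functions. It takes just as many to determine the exact degree of belief of any one non-trivial proposition.
- Approximate assessment is much cheaper, and we find its worst-case cost, up to absolute constants, for every proposition and every accuracy $2^{-\ell}$. At fixed accuracy, assessing all propositions takes of order $n^{1/2}$ extra atoms, and assessing the plausibility of an atom takes of order $n^{1/3}$.

3) **Earlier work.** Wilson (1993) showed that $\mathrm{bel}(A)$ is the infimum of the pignistic probabilities of $A$ over all refinements. Reading $\mathrm{bel}(A)$ in this way, within a small $\varepsilon$, takes of order $\alpha\beta/\varepsilon$ atoms (§4). Dubois, Prade and Smets (2008) select the least informative belief function compatible with the bets on one frame. Pignistic probabilities on refinements are weighted Shapley values with integer weights (Kalai and Samet 1987), and Fried (2026, Theorem 7.1) proves that the values for all positive weights together determine a game. To our knowledge, the size of the refinements that are needed has not been determined before.

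The closest mathematical relative is approximate inclusion-exclusion (Linial and Nisan 1990; Kahn, Linial and Samorodnitsky 1996). It corresponds to an observer who knows the commonalities of small sets. That problem concerns polynomials and its answer depends on $\beta$ alone. Ours concerns rational functions with prescribed poles and has a different answer.

Several tools are borrowed. Symmetrization is due to Minsky and Papert (1969). Divided differences on squares come from Špalek (2008). Nodes near reciprocal squares, and a resulting cube root, appear in the work of Aaronson, Kothari, Kretschmer and Thaler (2020) on approximate counting. The rational Chebyshev functions are classical (Borwein and Erdélyi 1995), as is amplification by majority. Cancelling the first few integers exactly and damping the others is the idea behind the small-error approximations of Kahn et al. (1996) and Buhrman et al. (1999). One lower bound from the latter paper is used without proof and is stated in appendix 2.

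4) **Summary of content.** In §2 we define the gap that the bets leave open. In §3 we describe what the bets reveal and settle exact assessment. In §4 we settle approximate assessment. In §5 we discuss the two restrictions of the study. The proofs are in the appendices.

## 2. Bets on refinements.

### 2.1. The gap.

1) Let $\Omega=\{1,\dots,n\}$, $n\ge2$, be the set of atoms. A basic belief assignment (bba) $m$ gives non-negative masses, of total 1, to the non-empty subsets of $\Omega$, and $\mathrm{bel}(A)=\sum_{X\subseteq A}m(X)$. A **refinement** splits atom $i$ into $w_i\ge1$ atoms. It has $\sum_i(w_i-1)$ **extra atoms**. Write $w(X)=\sum_{i\in X}w_i$. Vacuous extension followed by the pignistic transformation gives to the former atom $i$ the probability

$$\mathrm{BetP}_w(i)=\sum_{X\ni i}m(X)\,\frac{w_i}{w(X)},\tag{2.1}$$

shared equally among its $w_i$ parts. Two bba's are **$r$-equivalent** if they have the same $\mathrm{BetP}_w$ for every $w$ with at most $r$ extra atoms. Throughout, $d=r+1$.

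2) Fix a proposition $A$ with $\alpha=|A|\ge1$ and $\beta=n-\alpha\ge1$. Its **gap** is

$$\Delta_r(A)=\max\{\,|\mathrm{bel}(A)-\mathrm{bel}'(A)| : m,\ m' \text{ are } r\text{-equivalent}\,\}.$$

This is the worst-case length of the interval in which the observer can locate $\mathrm{bel}(A)$, whatever the method of inference.

For a variable set $X$, let $x_i$ be the indicator of $i\in X$, and put

$$x_T=\prod_{i\in T}x_i,\qquad k=|X|,\qquad a=|X\cap A|,\qquad b=|X\setminus A|.$$

We write $k^{(d)}=k(k+1)\cdots(k+d-1)$, and $\|c\|$ for the sum of the absolute values of a function $c$.

### 2.2. Two ways of bounding the gap.

Let $V_d$ be the linear span of the functions $X\mapsto x_i/w(X)$ on non-empty sets, where $w$ has at most $d-1$ extra atoms. It contains the constants. By (2.1), $m$ and $m'$ are $r$-equivalent iff $m-m'$ is orthogonal to $V_d$.

Suppose $c\neq0$ is orthogonal to $V_d$. Then $c$ sums to zero, and its positive and negative parts, divided by $\|c\|/2$, are $r$-equivalent bba's. Hence

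$$\Delta_r(A)\ \ge\ \frac{2}{\|c\|}\Big|\sum_{X\subseteq A}c(X)\Big|.\tag{2.2}$$

In the other direction, any $R\in V_d$ has the same mean under two $r$-equivalent bba's. Hence

$$\Delta_r(A)\ \le\ 2\max_{X\ne\emptyset}\big|R(X)-\mathbf 1[b=0]\big|.\tag{2.3}$$

## 3. What the bets reveal.

### 3.1. The urn.

Choose a set $X$ with probability $m(X)$ and put in an urn one ball for each of its atoms. Draw repeatedly, each time returning the ball together with a copy of it. This is the **Pólya urn of $m$**. It is only a mathematical device, and no random origin of Your beliefs is assumed.

**Theorem 3.1:** $V_d$ is the space of functions $P(x)/k^{(d)}$, where $P$ is a polynomial in $x_1,\dots,x_n$ of degree at most $d$ with $P(0)=0$. Its dimension is $\sum_{j=1}^{d}\binom nj$. Two bba's are $r$-equivalent iff the first $r+1$ draws from their Pólya urns have the same law.

**Theorem 3.2:**

(i) If $r\ge n-1$, then $r$-equivalent bba's are equal.

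(ii) If $r<n-1$, then $\Delta_r(A)\ge 8^{-(r+1)}$ for every $A\neq\emptyset,\Omega$.

(iii) Refinements with at most $r$ extra atoms distinguish from one another all bba's with at most $f$ focal sets iff $r\ge\min\{n-1,\lfloor\log_2 f\rfloor\}$.

**Proofs:** see appendix 1.

### 3.2. The two appraisers paradigm.

A painting comes from one of three workshops. The first appraiser gives mass 1/3 to each pair of workshops. The second gives 1/9 to each single workshop and 2/3 to $\Omega$. Table 1 shows their pignistic probabilities for workshop 1.

| $w$ | first appraiser | second appraiser |
|---|---|---|
| (1,1,1) | 1/3 | 1/3 |
| (2,1,1) | 4/9 | 4/9 |
| (3,1,1) | 1/2 | 23/45 |

Table 1: $\mathrm{BetP}_w(1)$ with zero, one and two extra atoms.

By symmetry, the appraisers agree on every bet in every refinement with at most four atoms. Yet their beliefs in workshop 1 are 0 and 1/9. A fifth atom separates them, in agreement with the threshold $2n-1$.

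## 4. Approximate assessment.

1) The appraisers' disagreement is mild. On large frames, identical bets can hide an almost total disagreement. Put

$$\theta=\min\{\alpha^{1/2},(\alpha\beta)^{1/3}\}.$$

**Theorem 4.1:** Let $0<\delta<1$ and $r+1\le\delta\theta/80$. There are $r$-equivalent bba's with $\mathrm{bel}(A)\ge1-\delta$ and $\mathrm{bel}'(A)\le\delta$.

**Proof:** the two bba's are constructed in appendix 2.

2) The next theorem shows that $\theta$ is the right scale, and gives the cost of every further digit.

**Theorem 4.2:** For an integer $\ell\ge1$, let $r^*$ be the least $r$ such that $\Delta_r(A)\le2^{-\ell}$. Put

$$\Phi=\min\Big\{\,n,\ \ \ell+\sqrt{\alpha\ell},\ \ \ell+\big(\alpha\ell(\beta+\ell)\big)^{1/3}\Big\}.$$

There are absolute constants $c_1,c_2>0$ such that, for all $\alpha,\beta,\ell\ge1$,

$$c_1\Phi\ \le\ r^*+1\ \le\ c_2\Phi .$$

**Proof:** see appendix 2 for the lower bound and appendix 3 for the upper bound.

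Table 2 lists three special cases. The first is $\alpha=1$. The second is $\beta=1$, as $\mathrm{pl}(\{i\})=1-\mathrm{bel}(\Omega\setminus\{i\})$. In the third, the largest order is reached at $\alpha=\lceil n/2\rceil$.

| quantity assessed within $2^{-\ell}$ | order of $r^*+1$ |
|---|---|
| belief of an atom | $\min\{n,\ell\}$ |
| plausibility of an atom | $\min\{n,(n\ell^2)^{1/3}\}$ |
| belief of every proposition | $\min\{n,(n\ell)^{1/2}\}$ |

Table 2: Cost of assessment from exact bets on refinements.

3) **Comparison with direct reading.** One could instead use a single $\mathrm{BetP}_w(A)$ as the estimate of $\mathrm{bel}(A)$. When $m(A\cup\{j\})=1$ with $j\notin A$, the error is $w(A)/(w(A)+w_j)$. To keep it at most $\varepsilon$, each of the $\beta$ outer atoms must be split into at least $\alpha(1-\varepsilon)/\varepsilon$ parts. Combining the bets from many small frames therefore reduces $\alpha\beta$ to its cube root or less, and reduces $1/\varepsilon$ to its logarithm or less. Theorem 4.2 says that no method based on refinements improves on $\Phi$ by more than a constant factor.

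## 5. Conclusions.

1) **Merging atoms.** If the observer can make You adopt the coarsening $\{A,\overline A\}$, the problem has $n=2$ and one extra atom determines $\mathrm{bel}(A)$. Theorem 4.1 thus measures how much an assessment owes to Your willingness to disregard distinctions that You already make.

2) **Exact probabilities.** The lower bounds remain valid when bets are observed with error. The upper bounds need not. The bba's concentrated on $A$ and on $A\cup\{j\}$ give beliefs 1 and 0 to $A$, while their pignistic probabilities differ by at most $(r+1)/\alpha$. We have not determined the full trade-off between the size of the frames and the precision of the bets.

3) **In summary,** the uniqueness asserted by Smets and Kennes is reached, among refinements, at exactly $2n-1$ atoms. A degree of belief becomes approximately observable much earlier, at the scale of $\theta$ extra atoms. Below a constant fraction of that scale, the bets can leave it almost entirely open.

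## Appendix 1.

**Proof of Theorem 3.1:** Write $w_j=1+u_j$ and $|u|=\sum u_j$. Then

$$\frac{x_i}{w(X)}=x_i\int_0^1t^{k-1}\prod_j t^{u_jx_j}\,dt .$$

A forward difference in $u_j$ multiplies the integrand by $t^{x_j}-1=-x_j(1-t)$. So the difference of multi-order $v$ at $u=0$ is

$$(-1)^{|v|}\,|v|!\ \frac{x_i\prod_jx_j^{v_j}}{k^{(|v|+1)}} .$$

By Newton's formula, the values with $|u|\le r$ and the differences with $|v|\le r$ have the same span. As $x_j^2=x_j$, the space $V_d$ is spanned by the functions $x_T/k^{(s)}$ with $1\le|T|\le s\le d$.

Those with $s=d$ span the space in the statement. The others belong to it, as one sees on multiplying numerator and denominator by $(k+s)\cdots(k+d-1)$. The monomials $x_T$, $T\ne\emptyset$, are linearly independent on the non-empty sets, which gives the dimension.

Finally, consider a sequence of $d$ draws in which atom $i$ occurs $\nu_i$ times, and let $T=\{i:\nu_i>0\}$. Given $X$, its probability is $(\prod_i\nu_i!)\,x_T/k^{(d)}$. These functions span $V_d$. QED

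**Proof of Theorem 3.2:** (i) For $d\ge n$, the dimension of $V_d$ is $2^n-1$.

(ii) Choose a set $S$ of $d+1$ atoms that meets both $A$ and $\overline A$. Put

$$c(X)=(-1)^k\,\frac{k^{(d)}}{d!}=(-1)^k\binom{k+d-1}{d}\quad\text{for }X\subseteq S,$$

and $c(X)=0$ otherwise. The formula gives 0 at $X=\emptyset$. Since $\sum_{X\subseteq S}(-1)^kx_T=0$ whenever $|T|\le d$, the function $c$ is orthogonal to $V_d$. With $s=|S\cap A|\in[1,d]$, taking $s$ differences of the binomial coefficient gives

$$\sum_{X\subseteq A}c(X)=(-1)^s\binom{d-1}{d-s},$$

a non-zero integer. Also $\|c\|\le2^{d+1}\binom{2d}{d}\le2\cdot8^d$. Apply (2.2).

(iii) The bba's built in (ii) have $2^d$ and $2^d-1$ focal sets. This proves necessity.

For sufficiency we use a standard fact on null designs (compare Frankl and Pach 1983): a non-zero function $c$ on $\{0,1\}^n$ orthogonal to all polynomials of degree at most $d$ has at least $2^{d+1}$ non-zero values. This is clear for $d=0$. For $d\geq1$, choose $x_i$ non-constant on the support and apply induction to $cx_i$ and $c(1-x_i)$.

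Now let $m\ne m'$ be $r$-equivalent, each with at most $f$ focal sets. Extend $(m-m')/k^{(d)}$ to $\emptyset$ so that it sums to zero. By Theorem 3.1 the fact applies, so $2f+1\ge2^{d+1}$ and $f\ge2^{r+1}$. Together with (i), this proves sufficiency. QED

## Appendix 2.

### 1) Preliminaries.

For $1\le i\le d$,

$$\prod_{\substack{1\le j\le d\\ j\ne i}}\frac{j^2}{|i^2-j^2|}=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}=2\prod_{j=1}^{i}\Big(1-\frac{i}{d+j}\Big)\le2e^{-i^2/(2d)}.\tag{A.1}$$

For a set $N$ of $s+1$ real nodes, put $D_N(y)=1/\prod_{y'\in N\setminus\{y\}}(y-y')$ on $N$, and $D_N=0$ elsewhere. By Lagrange interpolation, $\sum_yD_N(y)P(y)$ is the coefficient of $y^s$ in $P$ whenever $\deg P\le s$.

Let $1\le B\le\min\{\alpha,\beta\}$ and $L\ge1$ be integers. A **witness of order $L$** is a non-zero function $\psi$ on $\{0,\dots,B\}$ orthogonal to the polynomials of degree less than $L$. Its **strength** is $\rho=2|\psi(0)|/\|\psi\|$.

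Let $\varphi\ne0$ be a function on $\{B,\dots,\alpha\}$ such that

$$\sum_k\varphi(k)\,\frac{k^u}{k^{(d)}}=0\qquad\text{for }0\le u\le d-L.\tag{A.2}$$

Define $c$ by spreading $\psi(b)\varphi(k)$ uniformly over the sets with $k-b$ atoms in $A$ and $b$ atoms outside. Such sets exist and are non-empty.

The mean of $x_T$ over these sets is a polynomial in $(k,b)$ of degree $|T|$. When $|T|\le d$, each of its monomials $k^ub^v$ has $v<L$ or $u\le d-L$. So $c$ is orthogonal to $V_d$ by Theorem 3.1, and (2.2) gives

$$\Delta_r(A)\ \ge\ \rho\,\frac{|\sum_k\varphi(k)|}{\|\varphi\|}.\tag{A.3}$$

When $d\ge L$, condition (A.2) holds for $\varphi(k)=k^{(d)}D_N(k)$, where $N$ is any set of $d-L+2$ integers in $[B,\alpha]$. We use two choices of $N$.

### 2) The two choices of nodes.

**Lemma 1:** If a witness of order $L$ and strength $\rho$ exists on $\{0,\dots,B\}$, then

$$\Delta_r(A)\ge\rho(1-8\tau),\qquad\text{where }\tau=\frac{2e^2d^2(2d+B)}{\alpha L^2}.$$

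**Proof:** We may assume $\tau<1/8$. If $d<L$, condition (A.2) is empty and we take $\varphi$ concentrated at $\alpha$. Otherwise put $K=2d^2(2d+B)$ and, for $L\le i\le d$,

$$z_i=K/i^2,\qquad k_i=\lceil z_i\rceil+d-i+B .$$

The term $d-i$ compensates for the rounding, so $|k_i-k_j|\ge|z_i-z_j|$. Since $z_L\ge2(2d+B)$ and $z_L=\tau\alpha/e^2$, we have $B<k_i\le\frac32z_L<\alpha$. Moreover

$$k_i^{(d)}\le(z_i+2d+B)^d\le z_i^d\,e^{i^2/(2d)}.$$

Take $N=\{\alpha,k_L,\dots,k_d\}$. With products over $L\le j\le d$, $j\neq i$,

$$\frac{|\varphi(k_i)|}{|\varphi(\alpha)|}=\frac{k_i^{(d)}}{\alpha^{(d)}}\prod_j\frac{\alpha-k_j}{|k_i-k_j|}\le\Big(\frac{z_i}{\alpha}\Big)^Le^{i^2/(2d)}\prod_j\frac{j^2}{|i^2-j^2|}.$$

The last product is that of (A.1) multiplied by $\prod_{j=1}^{L-1}(i^2-j^2)/j^2$, which is at most $i^{2L-2}/((L-1)!)^2$. Hence

$$\frac{|\varphi(k_i)|}{|\varphi(\alpha)|}\le\frac{2\,(K/\alpha)^L}{((L-1)!)^2\ i^2}.$$

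As $\sum_{i\ge L}i^{-2}\le2/L$ and $L!\ge(L/e)^L$, these ratios sum to at most $4L\tau^L\le4\tau$. So $|\sum\varphi|/\|\varphi\|\ge(1-4\tau)/(1+4\tau)\ge1-8\tau$. Apply (A.3). QED

**Lemma 2:** If $J$ is real, $1\le J\le d$ and $6d^3\le\alpha J^2$, then $\Delta_r(A)>2^{-6J}$.

**Proof:** Take $B=L=1$ and $\psi=(1,-1)$, so that $\rho=1$. For $0\le i\le d$ put

$$z_i=\frac{4d^3}{J^2+i^2},\qquad k_i=\lceil z_i\rceil+d-i .$$

Then $1\le k_i\le6d^3/J^2\le\alpha$ and $|k_i-k_j|\ge|z_i-z_j|$. Also $k_i^{(d)}\le(z_i+2d)^d\le z_i^d\,e^{(J^2+i^2)/(2d)}$.

Take $N=\{k_0,\dots,k_d\}$. Since $k^{(d)}$ is monic of degree $d$, we have $\sum\varphi=1$. By (A.1) and Euler's product $\prod_{j\ge1}(1+J^2/j^2)=\sinh(\pi J)/(\pi J)$,

$$|\varphi(k_i)|\le e^{(J^2+i^2)/(2d)}\prod_{\substack{0\le j\le d\\j\ne i}}\frac{J^2+j^2}{|i^2-j^2|}\le2e^{J/2}\,\frac{J^2}{J^2+i^2}\,\frac{\sinh\pi J}{\pi J}.$$

For $i=0$, Euler's product alone gives this bound. As $\sum_{i\ge0}J^2/(J^2+i^2)\le1+\pi J/2\le\pi J$, we get $\|\varphi\|\le e^{(\pi+1/2)J}<2^{6J}$. Apply (A.3). QED

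### 3) Proof of Theorem 4.1.

Put $B=\min\{\alpha,\beta\}$, $\gamma=\lceil8/\delta\rceil\le9/\delta$ and $h=\lfloor\sqrt{B/\gamma}\rfloor$. Following Špalek's construction, take the nodes $N=\{0,1\}\cup\{\gamma i^2:1\le i\le h\}$ and $\psi=\pm D_N$, with $\psi(0)>0$. Then $\psi(1)<0$, and $\psi$ is a witness of order $L=h+1\ge\sqrt{B/\gamma}$.

By (A.1) with $h$ in place of $d$, we have $|\psi(\gamma i^2)|\le2\psi(0)/(\gamma i^2-1)$. The positive part of $\psi$, whose total is $\|\psi\|/2$, therefore sums to at most $\psi(0)(1+4/(\gamma-1))$. So $\rho\ge1-4/\gamma\ge1-\delta/2$.

Since $\theta^2\le\alpha$ and $\theta^3\le\alpha B$,

$$\tau\le2e^2\gamma\Big(\frac{2d^3}{\alpha B}+\frac{d^2}{\alpha}\Big)\le6e^2\gamma\Big(\frac{\delta}{80}\Big)^2\le\frac{\delta}{16}.$$

Lemma 1 gives two $r$-equivalent bba's whose beliefs in $A$ differ by at least $(1-\delta/2)^2\ge1-\delta$. Both beliefs lie in $[0,1]$, so one is at least $1-\delta$ and the other at most $\delta$. QED

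### 4) Proof of the lower bound in Theorem 4.2.

We use the following result on the approximate degree of the OR function (Buhrman et al. 1999; see also de Wolf 2008).

*There is an absolute $c_0>0$ such that, for integers $2\le\ell\le B$, every real polynomial $q$ with $|q(b)-\mathbf 1[b=0]|\le2^{-\ell}$ for $b=0,\dots,B$ has degree at least $c_0\sqrt{B\ell}$.*

By linear programming duality, there is then a witness on $\{0,\dots,B\}$ of order $L=\lceil c_0\sqrt{B\ell}\,\rceil$ and strength $\rho>2^{1-\ell}$.

Suppose $\Delta_r(A)\le2^{-\ell}$. We write $\gtrsim$ for an inequality up to an absolute constant. Theorem 3.2(ii) gives

$$d\ge\min\{n,\ell/3\}.\tag{A.4}$$

*Case 1: $\ell<6$.* Theorem 4.1 with $\delta=1/3$ gives $d>\theta/240$, and $\theta\gtrsim\Phi$.

*Case 2: $\ell>\alpha$.* Here $\Phi\le\min\{n,2\ell\}$, and (A.4) suffices.

*Case 3: $6\le\ell\le\alpha$ and $\beta<\ell$.* By (A.4), $J=\ell/6$ lies in $[1,d]$. Lemma 2 forces $6d^3>\alpha J^2$. So $d^3\gtrsim\alpha\ell^2\gtrsim\alpha\ell(\beta+\ell)$. With (A.4), $d\gtrsim\Phi$.

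*Case 4: $6\le\ell\le B=\min\{\alpha,\beta\}$.* Apply Lemma 1 to the witness above. It forces $\tau>1/16$, so $d^2(2d+B)\gtrsim\alpha B\ell$. Hence $d^2\gtrsim\alpha\ell$ or $d^3\gtrsim\alpha B\ell$. If $B=\alpha$, the second inequality implies the first, because $\ell\le\alpha$. If $B=\beta$, it gives $d^3\gtrsim\alpha\ell(\beta+\ell)$. With (A.4), $d\gtrsim\Phi$ in each event. QED

## Appendix 3.

### 1) A cut-off function.

Theorem 3.1 allows only distinct factors $k+j$ in the denominator, and no excess of degree in the numerator. The next lemma provides a factor that is almost 1 on the subsets of $A$ and absorbs an excess of degree $M$.

**Lemma 3:** Let $M,s\ge1$ be integers. There are an integer $d\le s+3M+6(\alpha M^2)^{1/3}$, a set $I\subseteq\{s,\dots,d-1\}$ and a polynomial $H$ of degree at most $|I|-M$ such that $G(k)=H(k)/\prod_{j\in I}(k+j)$ satisfies

$$0\le G\le1\ \text{ on }[0,\infty),\qquad G\ge1-2^{-M}\ \text{ on }[0,\alpha].$$

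**Proof:** Put $t=\lceil2(\alpha/M)^{1/3}\rceil$, $d=s+3Mt$ and $I=\{s+Mt,\dots,d-1\}$. Divide $I$ into $2M$ blocks of $t$ elements. For $j\in I$ put

$$y_j(k)=\frac{2k(\alpha+j)}{\alpha(k+j)}-1,\qquad \sigma_j(k)=\frac{2\sqrt{j(\alpha+j)}}{\alpha(k+j)}\sqrt{k(k-\alpha)},$$

with the same determination of the last root for all $j$. Then $y_j^2-\sigma_j^2=1$. For each block define

$$C(k)=\tfrac12\Big(\prod_j(y_j+\sigma_j)+\prod_j(y_j-\sigma_j)\Big),$$

the products being taken over the block. Odd powers of the root cancel, so $C$ is a real polynomial of degree at most $t$ divided by $\prod_j(k+j)$.

On $[0,\alpha]$ each factor has modulus 1, so $|C|\le1$. On $[\alpha,\infty)$, the function $C=\cosh(\sum_j\operatorname{arcosh}y_j)$ increases from 1 to a limit $C_\infty$. We have $y_j(\infty)=1+2j/\alpha\ge1+2Mt/\alpha$ and $\cosh(tu)\ge1+t^2(\cosh u-1)$. Hence $C_\infty\ge1+2Mt^3/\alpha\ge17$.

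The function $g=(C_\infty-C)/(C_\infty+1)$ therefore lies in $[0,1]$ on $[0,\infty)$, is at least $7/8$ on $[0,\alpha]$, and is $O(1/k)$ at infinity.

Let $g_1,\dots,g_{2M}$ be the functions obtained from the blocks. Let $G$ be the probability of at least $M$ successes in independent trials with these success probabilities. Then $0\le G\le1$, and on $[0,\alpha]$ we have $1-G\le\binom{2M}{M}8^{-M}\le2^{-M}$.

As $G$ is multilinear in the $g_i$, its denominator divides $\prod_{j\in I}(k+j)$. Each of its terms contains at least $M$ factors $g_i$, so $G=O(k^{-M})$. This is the bound on the degree of $H$. QED

### 2) Proof of the upper bound in Theorem 4.2.

Put $\lambda=\ell+1$. By (2.3), it suffices to find $R\in V_d$ within $2^{-\lambda}$ of $\mathbf 1[b=0]$. We use two polynomials:

$$Z(b)=\prod_{i=1}^{\lambda}\Big(1-\frac bi\Big),\qquad F_h(\sin^2u)=\frac{\sin^2hu}{h^2\sin^2u}.$$

The first equals 1 at 0, vanishes at $1,\dots,\lambda$, and has modulus $\binom{b-1}{\lambda}$ at integers $b>\lambda$. The second is the Fejér polynomial. It has degree $h-1$, with $F_h(0)=1$ and $0\le F_h(p)\le1/(h^2p)$ on $(0,1]$.

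*First construction.* Take $h=\lceil3\sqrt{1+\alpha/\lambda}\,\rceil$ and $s=\lambda h$. Let $p$ have the beta law with density proportional to $p^{b-1}(1-p)^{a-1}$, with the conventions $p=0$ if $b=0$ and $p=1$ if $a=0$. In all cases $E[p^j]=b^{(j)}/k^{(j)}$. So

$$U=E\big[\big((1-p)F_h(p)\big)^\lambda\big]$$

belongs to $V_s$. Take $G$ and $d$ from Lemma 3, with this $s$ and $M=\lambda$, and put $R=Z(b)\,U\,G(k)$.

The denominator of $R$ is $k^{(s)}\prod_{j\in I}(k+j)$, a divisor of $k^{(d)}$. Its numerator has degree at most $s+|I|$ and vanishes at $x=0$. So $R\in V_d$.

If $b=0$, then $k\le\alpha$ and $R=G(k)$ is within $2^{-\lambda}$ of 1. If $1\le b\le\lambda$ or $a=0$, then $R=0$. In the remaining case,

$$0\le U\le h^{-2\lambda}E\Big[\Big(\frac{1-p}{p}\Big)^{\lambda}\Big]=\frac{h^{-2\lambda}\,a^{(\lambda)}}{(b-1)\cdots(b-\lambda)},$$

and therefore

$$|R|\le h^{-2\lambda}\binom{a+\lambda-1}{\lambda}\le\Big(\frac{e(\alpha+\lambda)}{\lambda h^2}\Big)^{\lambda}\le2^{-\lambda}.$$

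As $(\alpha\lambda^2)^{1/3}\le\max\{\lambda,\sqrt{\alpha\lambda}\}$, the bound on $d$ in Lemma 3 gives

$$r^*+1=O\big(\ell+\sqrt{\alpha\ell}\big).\tag{A.5}$$

*Second construction.* Suppose $\beta\le\alpha$ and $\ell\le\alpha$. Take $h=\lceil3\sqrt{\beta/\lambda}\,\rceil$ and $q(b)=Z(b)F_h(b/\beta)^\lambda$, of degree $M=\lambda h$. Then $q(0)=1$, $q$ vanishes at $1,\dots,\lambda$, and for integers $\lambda<b\le\beta$,

$$|q(b)|\le\Big(\frac{eb}{\lambda}\cdot\frac{\beta}{h^2b}\Big)^{\lambda}\le2^{-\lambda}.$$

Take $G$ and $d$ from Lemma 3, with this $M$ and $s=1$, and put $R=q(b)G(k)$. Its numerator has degree at most $|I|$. Writing $R$ over the denominator $k^{(d)}$ introduces the factor $k$ in the numerator, so $R\in V_d$. Since $M\ge\lambda$, the function $R$ is within $2^{-\lambda}$ of $\mathbf 1[b=0]$. Here $M^2=O(\ell(\beta+\ell))$ and $M=O(\alpha)$, so

$$r^*+1=O\big((\alpha\ell(\beta+\ell))^{1/3}\big).\tag{A.6}$$

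*Conclusion.* Theorem 3.2(i) gives $r^*+1\le n$, the first term of $\Phi$, and (A.5) gives the second. The third follows from (A.6) when $\beta,\ell\le\alpha$. Otherwise it follows from (A.5), because $\sqrt{\alpha\ell}\le\ell$ if $\ell>\alpha$, and $\sqrt{\alpha\ell}\le(\alpha\ell\beta)^{1/3}$ if $\ell\le\alpha<\beta$. QED
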